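# HOW LONG, BCD? THE PIXEL COMPLEXITY OF EXACT AND INEXACT BLOCK COORDINATE DESCENT FOR HYPERSPECTRAL SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperspectral super-resolution (HSR) is often solved by block coordinate descent (BCD) on a structured matrix factorization, with exact, proximal gradient (PG) or Frank-Wolfe (FW) updates. We ask how the number of iterations grows with the number of pixels $L$, and whether exact updates reduce it. We assume a well-conditioned scene, a local blur, small bounded noise, and a starting point with a small constant misfit per pixel.

We show that all nine combinations of the three updates come within $\varepsilon$ of the global minimum in $\mathcal O(L\log(1+1/\varepsilon))$ iterations. This needs no condition on the iterates for low-contrast scenes whose endmembers are separated by the multispectral bands. For other scenes it holds provided that the endmember iterates stay away from 0 and 1. The bound is tight: two-endmember scenes of the first kind force all nine schemes, exact BCD included, to take $\Omega(L\log(1+1/\varepsilon))$ iterations. For scenes of the first kind, one restart and pixelwise FW step sizes reduce the count to $\mathcal O(\log(L/\varepsilon))$.

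***Index Terms*—** Hyperspectral super-resolution, block coordinate descent, Frank-Wolfe method, iteration complexity

## 1. INTRODUCTION

Hyperspectral super-resolution (HSR) fuses a multispectral (MS) image and a hyperspectral (HS) image into one image with the resolution of both. A standard formulation factors the unknown image into endmember spectra and per-pixel abundances. The FUMI algorithm [3] minimizes over the two factors in turn, which is exact block coordinate descent (BCD). Wu, Chan, Wai, Ma and Fu [1] replace each minimization by one proximal gradient (PG) or Frank-Wolfe (FW) step, and they show that an iteration then costs time linear in the number of pixels $L$.

This accounts for only one factor of the runtime. How many iterations does a large image need, and does exactness save any? One expects FW to pay for its cheap steps, since it is known to zigzag near the boundary of a polytope. Yet in the experiments of [1], no inexact scheme needs more than four times as many iterations as FUMI on average, and the pure FW scheme sometimes needs fewer.

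To our knowledge, existing theory does not address this question. The guarantees in [1] and its journal version [2] concern stationarity, with an $\mathcal O(1/\sqrt k)$ rate for the FW gap. Kurdyka-Łojasiewicz theory [4] covers the PG scheme, but its exponents and constants are not known in terms of $L$. The block FW rates in [5] are for convex problems, and the recovery guarantee in [6] concerns minimizers rather than algorithms. For strongly convex objectives on polytopes, plain FW with line search is linear at interior solutions [7] and can be sublinear at boundary ones [8]; see [9] for a recent account. Known linear rates for alternating factorization methods use unconstrained factors [10] or modified updates [11].

We determine the worst-case iteration count on a class of well-conditioned, low-contrast scenes, from starting points with a small misfit per pixel. It is $\Theta(L\log(1+1/\varepsilon))$ for exact BCD and for every PG/FW scheme, where $\varepsilon$ is the distance of the objective from its *global* minimum. We also give a conditional upper bound and a lower bound that need no contrast assumption. The factor $L$ arises because a few extreme pixels must move an endmember that all the other pixels hold in place. On the low-contrast class, a single joint move of both factors removes this obstacle.

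We use the following notation. The $i$th column of $X$ is $x_i$, and $e_j$ is the $j$th unit vector. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_j$ for the $j$th largest singular value. The columns of $\Psi\in\mathbb R^{N\times(N-1)}$ are an orthonormal basis of $\mathbf 1^\perp$, and $J=\Psi\Psi^T=I-\mathbf 1\mathbf 1^T/N$. Matrix inequalities are entrywise.

## 2. PROBLEM STATEMENT

A scene with $M$ bands, $L$ pixels and $N\ge2$ endmembers is a matrix $X^\star=A^\star S^\star$, where
$$A^\star\in\mathcal A=[0,1]^{M\times N},\qquad S^\star\in\mathcal S=\{S\in\mathbb R^{N\times L}: S\ge0,\ \mathbf 1^TS=\mathbf 1^T\}.$$
We observe $Y_{\rm M}=FX^\star+V_{\rm M}$ and $Y_{\rm H}=X^\star G+V_{\rm H}$. Here $F\in\mathbb R^{M_{\rm M}\times M}$, and $G\in\mathbb R^{L\times L_{\rm H}}$ with $L_{\rm H}<L$. Write $H(X)=(FX,XG)$, $y=(Y_{\rm M},Y_{\rm H})$ and $V=(V_{\rm M},V_{\rm H})$. The problem of [1] is
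$$f_{\min}=\min_{A\in\mathcal A,\,S\in\mathcal S}\ f(A,S):=\tfrac12\|H(AS)-y\|^2. \tag{1}$$

An iteration takes $p^k=(A^k,S^k)$ to $p^{k+1/2}=(A^k,S^{k+1})$ and then to $p^{k+1}$. Each block uses one of three updates:

- **Exact:** minimize $f$ over the block.
- **PG:** take a projected gradient step of size $1/\beta$, where $\beta$ is the Lipschitz constant $\beta_S$ or $\beta_A$ of the block gradient [1, Lemma 1].
- **FW:** move toward a vertex that minimizes the linearized objective, with exact line search on $[0,1]$.

This gives *nine schemes*, among them exact BCD and the PGiBCD, FWiBCD and HiBCD schemes of [1]. We put $\Delta(p)=f(p)-f_{\min}$ and $\Delta_k=\Delta(p^k)$.

Fix parameters $B\ge1$, $\tau,\mu\in(0,1]$ and $\delta\in(0,\frac12]$, and let $m=\min\{M_{\rm M},N-1\}$.

**Assumption 1 (well-conditioned instance).**

1. $\|F\|_2\le1$. The absolute row and column sums of $G$ are at most 1, and its nonzero singular values are at least $\tau$.
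2. The pixels are distinct points of $\mathbb Z^2$, and each column of $G$ has a support of $\ell_\infty$-diameter at most $B$.
3. $\sigma_{N-1}(A^\star\Psi)\ge\tau$, $\ \sigma_m(FA^\star\Psi)\ge\tau$, and $\sigma_N(S^\star G)\ge\tau\sqrt L$.
4. Every column of $V_{\rm M}$ and $V_{\rm H}$ has norm at most $\nu$.

A feasible pair with $f\le\nu^2L$ is called a *coarse fit*. The true pair is one. A coarse fit may be wrong by a constant amount on a constant fraction of the pixels, and its endmembers may touch 0 or 1.

**Assumption 2 (low contrast).** We have $\|Fv\|\ge\mu\|v\|$ on the range of $A^\star\Psi$, so that $N\le M_{\rm M}+1$. There is $b\in[\delta,1-\delta]^M$ with $\|x_i^\star-b\|\le\varrho$ for all $i$. The threshold $\varrho=\varrho(N,B,\mu,\delta)>0$ is specified in Lemma 5.

Since $\varrho$ does not depend on $\tau$, the two assumptions are compatible.

Throughout, $c$ and $C$ denote positive constants that depend only on $(M,N,B,\tau,\mu,\delta)$ and may change from line to line. We take $\nu>0$ sufficiently small in terms of the same parameters. **None of these quantities depends on $L$.**

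## 3. THE PIXEL COMPLEXITY OF BCD

### 3.1. Upper Bound

We start from a familiar invariance.

**Fact 1** *For every $K\in\mathbb R^{N\times N}$, we have $\langle\nabla_Af,AK\rangle=\langle\nabla_Sf,KS\rangle$.*

Indeed, both sides equal $\langle H(AS)-y,H(AKS)\rangle$. This identity underlies the conservation laws of [12], and the directions $(-AK,KS)$ are the infinitesimal motions of [13]. If such a motion leads into the relative interior of the feasible set, the FW gap behaves as it does at an interior point. This is what prevents zigzagging.

**Theorem 1** *Let Assumption 1 hold, and start any of the nine schemes at a coarse fit.*

*(a) If $k'\ge1$ of the matrices $A^0,\dots,A^{k-1}$ lie in $[\delta,1-\delta]^{M\times N}$, then $\Delta_k\le 1/(e^{ck'/L}-1)$.*

*(b) If Assumption 2 also holds, then, with no condition on the iterates,*
$$\Delta_k\le\frac1{e^{ck/L}-1}\qquad\text{for all }k\ge1. \tag{2}$$
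*Moreover, $p^k$ converges to a global minimizer of (1), and $\|A^kS^k-X^\star\|\le C(\sqrt{\Delta_k}+\|V\|)$.*

Thus $\mathcal O(L\log(1+1/\varepsilon))$ iterations give $\Delta_k\le\varepsilon$, for any $0<\varepsilon\le L$. The bound has two phases. During the first $L$ iterations, the excess misfit per pixel is $\mathcal O(1/k)$, uniformly in the image size. Afterwards it falls by a constant factor every $L$ iterations. Part (a) allows any contrast and any number of MS bands.

### 3.2. Lower Bounds

Both phases are real, even when the updates are exact. We say that a block update from $(A,S)$ to $(A^+,S^+)$ *does not overshoot* if
$$f(A,S)-f(A^+,S^+)\ge\tfrac12\|H(A^+S^+-AS)\|^2. \tag{3}$$
Equivalently, the update does not pass the minimizer of $f$ along its own direction. All three updates have this property (Lemma 2).

**Theorem 2** *(a) Let $M\ge2$ and $N=2$. There are parameters $(B,\tau,\mu,\delta)$ with the following property. For every multiple $L\ge6/\nu^2$ of 4 and every $0<\varepsilon\le\nu^2L/4$, some noise-free instance satisfies Assumptions 1 and 2 and has a coarse fit from which each of the nine schemes needs at least $cL\log(1+1/\varepsilon)$ iterations to reach $\Delta_k\le\varepsilon$.*

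*(b) Take any noise-free instance that satisfies Assumption 1. Suppose that $n_1\ge1$ pixels have $s_i^\star=e_1$, and that $Fa_1^\star$ is at distance at least $\tau$ from the convex hull of $Fa_2^\star,\dots,Fa_N^\star$. Let $t\in(0,1)$. Suppose that at most $n$ pixels have an abundance below $t/N$, and that $Mnt^2\le\nu^2L$. Then there is a coarse fit $p^0$ from which every method that alternates feasible updates of $S$ and $A$ satisfies*
$$f(p^k)\ge\frac{\tau^2n_1}{32Mn}\,f(p^0)>0$$

- *for all $k\le cL/n$, if its updates do not overshoot;*
- *for all $k\le c\sqrt{L/n}$, if $f$ never exceeds $f(p^0)$ after a block update.*

Part (a) matches (2) in both $L$ and $\varepsilon$. Part (b) shows that the factor $L$ is not an artifact of one example. It appears on any such scene with a bounded number of pure pixels and all other abundances positive. The second range in (b) also covers over-relaxation and monotone momentum.

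### 3.3. Removing the Factor $L$

Theorem 2(b) applies to methods that move one block at a time. We therefore make one joint move, in the spirit of parameter expansion for EM [15].

Given a coarse fit $(A,S)$, let $\bar x=AS\mathbf 1/L$, and let the columns of $\Phi$ be an orthonormal basis of the range of $A\Psi$. Restart from
$$A^0=\bar x\mathbf 1^T+\tfrac\delta2\,\Phi\Psi^T,\qquad s_i^0=\arg\min_{s\ge0,\ \mathbf 1^Ts=1}\|A^0s-As_i\|. \tag{4}$$
This replaces the endmember simplex by a roomy regular one, at the cost of one projection per pixel.

We also give each pixel its own FW step size. Let $\nabla_i$ be the $i$th column of $\nabla_Sf$, let $j_i$ index its smallest entry, and let $g_i=\langle\nabla_i,s_i-e_{j_i}\rangle$. The *pixelwise FW* update is
$$s_i^+=s_i+\alpha_i(e_{j_i}-s_i),\qquad\alpha_i=\min\{1,\ g_i/(2\beta_S)\}. \tag{5}$$
It is projection-free, and its cost is linear in $L$.

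**Theorem 3** *Let Assumptions 1 and 2 hold, and apply (4) to any coarse fit. Then use PG updates for $A$, and exact, PG or pixelwise FW updates for $S$. The iterates are feasible, and $\Delta_k\le(1-c)^kL$ for all $k$.*

## 4. PROOFS

Let $r_i$ be the $i$th column of $H^*(H(AS)-y)$, where $H^*(R_{\rm M},R_{\rm H})=F^TR_{\rm M}+R_{\rm H}G^T$. Then $\nabla_i=A^Tr_i$ and $\nabla_Af=\sum_ir_is_i^T$. By Assumption 1, $\|G\|_2\le1$ and $\|r_i\|\le2\sqrt M+2\nu$. Hence every feasible pair satisfies
$$\|\nabla_i\|\le C,\qquad\|\nabla_Af\|\le CL,\qquad\beta_S\le2MN,\qquad\beta_A\le2L. \tag{6}$$
The FW gap is $g=g_A+g_S$, where
$$g_A=\max_{P\in\mathcal A}\langle\nabla_Af,A-P\rangle,\qquad g_S=\max_{P\in\mathcal S}\langle\nabla_Sf,S-P\rangle.$$

### 4.1. Coarse Fits and One Iteration

**Lemma 1** *Under Assumption 1, there is a constant $\kappa>0$ such that every coarse fit satisfies the following.*

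*(a) $\sigma_{N-1}(A\Psi)\ge\kappa$, $\ \sigma_m(FA\Psi)\ge\kappa$, and $\sigma_N(SG)\ge\kappa\sqrt L$.*

*(b) $\Delta(A,S)\le C\big(\|\nabla_Af\|^2/L+\|J\nabla_Sf\|^2\big)$.*

*(c) If Assumption 2 also holds, then $\|AS-X^\star\|\le C\|H(AS-X^\star)\|\le C\nu\sqrt L$, and $\|Fv\|\ge\frac\mu2\|v\|$ on the range of $A\Psi$.*

*Proof.* We first compare two coarse fits $(A,S)$ and $(A',S')$, where the first satisfies (a) with some constant $\kappa_0$. Put
$$E=H(AS-A'S'),\quad T=S'G(SG)^\dagger,\quad U=(AS-A'S')G(SG)^\dagger,\quad\tilde A=A-U.$$
Then $\|E\|\le3\nu\sqrt L$. Since $SG$ has full row rank and $\mathbf 1^TS'=\mathbf 1^TS$,
$$\tilde A=A'T,\qquad\mathbf 1^TT=\mathbf 1^T,\qquad\|T\|_2\le\frac1{\kappa_0},\qquad\|U\|\le\frac{\|E\|}{\kappa_0\sqrt L}.$$
For small $\nu$, both $\sigma_{N-1}(\tilde A\Psi)$ and $\sigma_m(F\tilde A\Psi)$ are at least $\kappa_0/2$.

Any $s\in\mathbb R^N$ obeys $\mathbf 1^Ts=\mathbf 1^TTs$ and $\tilde As=A'Ts$. These two identities bound first the mean of $s$, and then $Js$, by $C\|Ts\|$. So $\|T^{-1}\|_2\le C$, and
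$$AS-A'S'=US+\tilde AZ',\qquad Z'=S-T^{-1}S',\qquad\mathbf 1^TZ'=0. \tag{7}$$

(a) Let the first pair be the true one, with $\kappa_0=\tau$. From $\tilde A\Psi=A'\Psi(\Psi^TT\Psi)$ we get $\sigma_{N-1}(A'\Psi)\ge\tau^2/2$ and $\sigma_m(FA'\Psi)\ge\tau^2/2$. The definition of $T$ gives $\sigma_N(S'G)\ge\tau\sqrt L\,\sigma_N(T)\ge c\sqrt L$.

(c) Keep the same choice of pairs. Now $m=N-1$, so
$$\tfrac\tau2\|Z'\|\le\|F\tilde AZ'\|\le\|E\|+\|US\|\le C\|E\|.$$
With (7), this proves the first claim. Next, $A'\Psi$ and $\tilde A\Psi$ have the same range. For $v=\tilde A\Psi\zeta$,
$$\|Fv\|\ge\mu\|v\|-2\|U\|\|\zeta\|\ge(\mu-C\nu)\|v\|.$$

(b) Let the first pair be any coarse fit, with $\kappa_0=\kappa$, and let the second be a global minimizer. Consider the map $Z\mapsto H(\tilde AZ)$ on $\{\mathbf 1^TZ=0\}$. Diagonalizing $GG^T$ splits its Gram operator into the blocks $(\tilde A\Psi)^T(F^TF+\lambda I)\tilde A\Psi$, where $\lambda=0$ or $\lambda\ge\tau^2$. Its nonzero singular values are therefore at least $\tau\kappa/2$.

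By (7), $E-H(US)$ lies in the range of this map. So there is $Z$ with $\mathbf 1^TZ=0$, $\|Z\|\le C\|E\|$ and
$$E=H(US+AZ)-H(UZ).$$
Let $R=H(AS)-y$ and $\gamma^2=\|\nabla_Af\|^2/L+\|J\nabla_Sf\|^2$. Then
$$\begin{aligned}\Delta&=\langle R,E\rangle-\tfrac12\|E\|^2\\&=\langle\nabla_Af,U\rangle+\langle J\nabla_Sf,Z\rangle-\langle R,H(UZ)\rangle-\tfrac12\|E\|^2\\&\le C\gamma\|E\|-(\tfrac12-C\nu)\|E\|^2\le C\gamma^2.\qquad\blacksquare\end{aligned}$$

**Lemma 2** *Exact, PG and FW updates satisfy (3). Under Assumption 1, from a coarse fit, each of the nine schemes satisfies*
$$\Delta_k-\Delta_{k+1}\ge\frac{g(p^{k+1/2})^2}{40MNL}.$$

*Proof.* Let $q$ be $f$ as a function of one block, and let $z^+=z+d$ be the update. Since $q$ is quadratic, (3) is equivalent to $\langle\nabla q(z^+),d\rangle\le0$. For exact and FW updates, this follows from optimality. For PG, it follows from $\langle\nabla q(z),d\rangle\le-\beta\|d\|^2$.

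Put $\Gamma=4MNL$. By (6), $\Gamma$ bounds $\beta$ times the squared diameter of either block. Each update therefore decreases $f$ by at least $\alpha\hat g-\alpha^2\Gamma/2$ for every $\alpha\in[0,1]$, where $\hat g$ is its block gap. For PG this holds because the update minimizes the quadratic upper model over the whole block.

Since $\hat g\le\sqrt{2f\Gamma}\le\Gamma$, we may take $\alpha=\hat g/\Gamma$. The decreases $D_S$ and $D_A$ of the two half-steps then satisfy
$$g_S(p^k)\le\sqrt{2\Gamma D_S},\qquad g_A(p^{k+1/2})\le\sqrt{2\Gamma D_A}.$$
For $P\in\mathcal S$, put $w=H(A^kS^k)$, $w'=H(A^kS^{k+1})$ and $\pi=H(A^kP)$. Then
$$\langle w'-y,w'-\pi\rangle=\langle w'-y,w'-w\rangle+\langle w-y,w-\pi\rangle+\langle w'-w,w-\pi\rangle.$$
The three terms are at most $0$, $g_S(p^k)$ and $\sqrt{2D_S\Gamma}$, the last by (3). Hence
$$g(p^{k+1/2})\le\sqrt{2\Gamma}\,\big(2\sqrt{D_S}+\sqrt{D_A}\big)\le\sqrt{10\Gamma(D_S+D_A)}.\qquad\blacksquare$$

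### 4.2. The FW Gap Controls the Gradient

Define $\psi=\|\nabla_Af\|+\sum_i\|J\nabla_i\|$. By Lemma 1(b) and (6), a coarse fit has $\Delta\le C\min\{\psi,\psi^2\}$. Therefore
$$\psi^2\ge c(\Delta+\Delta^2). \tag{8}$$

**Lemma 3** *Let Assumption 1 hold and let $(A,S)$ be feasible. Suppose that $\mathbf 1^TK=0$, that $\eta\le A-AK\le1-\eta$ with $\eta>0$, and that $s_i+Ks_i\ge\eta$ for all $i$ outside a set $\mathcal I$. Then*
$$g\ge\eta\psi-C(1+\|K\|)\,|\mathcal I|.$$

*Proof.* Put $A'=A-AK$ and $S'=S+KS$. By Fact 1,
$$g=\max_{P\in\mathcal A}\langle\nabla_Af,A'-P\rangle+\sum_i\max_j\langle\nabla_i,s_i'-e_j\rangle.$$
The first term is at least $\eta\|\nabla_Af\|$. For $i\notin\mathcal I$, the summand equals $\sum_js'_{ji}(\nabla_{ji}-\min_l\nabla_{li})$, which is at least $\eta\|J\nabla_i\|$. For $i\in\mathcal I$, both the summand and $\|J\nabla_i\|$ are bounded in absolute value by $C(1+\|K\|)$, by (6). ∎

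The next lemma supplies such a $K$ at low contrast, even when the endmembers touch 0 or 1. We use two standard results [16].

- *Perron-Frobenius theory:* the spectral radius of a nonnegative matrix is an eigenvalue with a nonnegative eigenvector, and $|P|\le P'$ implies that the spectral radius of $P$ is at most that of $P'$.
- *Brauer's theorem:* if $Pv=\lambda v$ with $v\ne0$, then $P-vw^T$ has the eigenvalues of $P$, with one copy of $\lambda$ replaced by $\lambda-w^Tv$.

**Lemma 4** *Let $\chi=1/(2N^2)$. For $A\in\mathcal A$ and $b\in[\delta,1-\delta]^M$, put*
$$\mathcal P(A,b)=\{s\ge0:\ \mathbf 1^Ts=1,\ \|As-b\|_\infty\le\chi\delta\}.$$
*If this set is nonempty, there is $K$ with $\mathbf 1^TK=0$, $\|K\|\le C$ and $c\le A-AK\le1-c$, such that $s+Ks\ge c$ on $\mathcal P(A,b)$.*

*Proof.* The admissible pairs $(A,b)$ form a compact set, and $\mathcal P$ has a closed graph. So a $K$ that gives strict inequalities at one pair gives a positive margin on a neighborhood of it. By a finite cover, it suffices to obtain strict inequalities at each pair.

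Let the columns of $S$ be the vertices of $\mathcal P(A,b)$. Since $K$ can be scaled down, we only need $KS>0$ where $S=0$, $AK<0$ where $A=0$, and $AK>0$ where $A=1$.

Suppose that no such $K$ exists. Gordan's alternative then gives $(\Theta,\Lambda)\ne0$ with these properties:

- $\Theta\ge0$, and $\Theta$ is supported on the zeros of $S$.
- $\Lambda\ge0$ where $A=0$, $\ \Lambda\le0$ where $A=1$, and $\Lambda=0$ elsewhere.
- $\langle\Theta,KS\rangle=\langle\Lambda,AK\rangle$ whenever $\mathbf 1^TK=0$.

The matrix $Q=\Theta S^T$ is nonnegative with zero diagonal, and each column of $Q-A^T\Lambda$ is constant. Therefore
$$Q_{jl}=\varphi_l(a_j),\qquad\text{where }\ \varphi_l(x)=\langle\lambda_l,x-a_l\rangle.$$
Each $\varphi_l$ is a nonnegative combination of the functions $x\mapsto[x]_j$ and $x\mapsto1-[x]_j$. Thus, with $w_l=\varphi_l(b)$, we have $|\varphi_l(As_i)-w_l|\le\chi w_l$. Putting $\gamma=\Theta\mathbf 1=Q\mathbf 1$, we obtain
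$$(Q^2)_{jl}=\sum_i\Theta_{ji}\,\varphi_l(As_i)=\gamma_jw_l(1+h_{jl}),\qquad|h_{jl}|\le\chi. \tag{9}$$

We claim that $t=\gamma^Tw>0$. Note that $w_l>0$ exactly when $\lambda_l\ne0$. In that case $\varphi_l(As_1)>0$, so this happens exactly when column $l$ of $Q$ is nonzero. Likewise, $\gamma_j>0$ exactly when row $j$ of $Q$ is nonzero. Since $(\Theta,\Lambda)\ne0$, we get $Q\ne0$. Hence $\gamma\neq0$ and $w\ne0$, and $Q^2\ne0$ by (9). So some index has both a nonzero row and a nonzero column in $Q$, which proves the claim.

By (9), the spectral radius $\rho$ of $Q^2$ is at least $(1-\chi)t$. Let $v\ge0$ be a corresponding eigenvector. It has $w^Tv>0$, and we scale it so that $w^Tv=\rho$. Then (9) gives $v_j=\gamma_j(1+\bar h_j)$ with $|\bar h_j|\le\chi$, and so
$$|Q^2-vw^T|\le2\chi\,\gamma w^T.$$
By Brauer's theorem, the other $N-1$ eigenvalues of $Q^2$ have modulus at most $2\chi t$.

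Now $\sqrt\rho$ is an eigenvalue of $Q$, and $Q$ has trace zero. Therefore
$$\sqrt{(1-\chi)t}\le(N-1)\sqrt{2\chi t}.$$
This says that $1\le\chi(1+2(N-1)^2)$, which is false. ∎

A coarse fit need not have low contrast itself. We show that its exact $S$-update does, using exponential weights as in [14].

**Lemma 5** *There is $C_1=C_1(B,\mu)\ge2$ such that the following holds when $\varrho=\delta/(4N^2C_1)$. Under Assumptions 1 and 2, let $(A,S)$ be a coarse fit, let $\bar x=AS\mathbf 1/L$, and let $S^\sharp$ minimize $f(A,\cdot)$ over $\mathcal S$. Then $\|\bar x-b\|\le2\varrho$, and $\|As_i^\sharp-b\|\le\chi\delta/2$ for all $i$.*

*Proof.* Lemma 1(c) gives $\|\bar x-b\|\le\varrho+C\nu\le2\varrho$. Hence $\|x_i^\star-\bar x\|\le3\varrho$.

Put $Z=AS^\sharp-\bar x\mathbf 1^T$ and $\Omega=GG^T$. The matrix $\Omega$ is symmetric, has absolute row sums at most 1, and vanishes between pixels at distance greater than $B$. At $(A,S^\sharp)$,
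$$r_i=F^TFz_i+\sum_j\Omega_{ij}z_j-\xi_i,$$
where $\xi_i$ is the $i$th column of $H^*(H(X^\star-\bar x\mathbf 1^T)+V)$. Thus $\|\xi_i\|\le6\varrho+2\nu\le8\varrho$. Since $\bar x$ lies in the convex hull of the columns of $A$, optimality of $S^\sharp$ gives $\langle r_i,z_i\rangle\le0$ for every $i$.

Fix a pixel $i_0$. Define $\zeta$ by $e^{\zeta B}=1+\mu^2/8$, and put $w_i=e^{-\zeta\,\mathrm{dist}(i,i_0)}$ and $\hat z_i=w_iz_i$. Multiply the $i$th inequality by $w_i^2$ and sum over $i$:
$$\|F\hat Z\|^2+\sum_{i,j}\Omega_{ij}\frac{w_i}{w_j}\langle\hat z_i,\hat z_j\rangle\le8\varrho\|w\|\|\hat Z\|.$$
The first term is at least $\frac{\mu^2}4\|\hat Z\|^2$, by Lemma 1(c). The second is at least $\|\hat ZG\|^2-\frac{\mu^2}8\|\hat Z\|^2$, because $|w_i/w_j-1|\le\mu^2/8$ on the support of $\Omega$. Consequently,
$$\|z_{i_0}\|\le\|\hat Z\|\le\frac{64\varrho W}{\mu^2},\qquad\text{where }\ W^2=1+\sum_{d\ge1}8d\,e^{-2\zeta d}\ge\|w\|^2.$$
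Take $C_1=2+64W/\mu^2$. Then $\|As_{i_0}^\sharp-b\|\le C_1\varrho=\chi\delta/2$. ∎

### 4.3. Proof of Theorem 1

All iterates and half-iterates are coarse fits. We first show that $g\ge c\psi$ at the relevant half-iterates $(A,S)$.

For (a), suppose that $\delta\le A\le1-\delta$. Apply Lemma 3 with $K=-\frac\delta2J$, $\eta=\delta/(2N)$ and $\mathcal I=\emptyset$.

For (b), Lemma 5 shows that $\mathcal P(A,b)$ is nonempty. Take $K$ from Lemma 4, and let $\mathcal I=\{i:s_i\notin\mathcal P(A,b)\}$. Each $i\in\mathcal I$ has $\|A(s_i-s_i^\sharp)\|\ge\chi\delta/2$. By convexity, (3) and Lemma 1(c),
$$g_S\ge f(A,S)-f(A,S^\sharp)\ge\tfrac{\mu^2}8\|A(S-S^\sharp)\|^2\ge c|\mathcal I|.$$
Lemma 3 now gives $g\ge c\psi-Cg$, and hence $g\ge c\psi$.

Whenever $g\ge c\psi$ at $p^{k+1/2}$, Lemma 2 and (8) yield
$$\Delta_k-\Delta_{k+1}\ge\frac cL(\Delta_{k+1}+\Delta_{k+1}^2).$$
With a smaller $c$, the same holds with $\Delta_k$ on the right. This is clear if $\Delta_{k+1}\ge\Delta_k/2$, and otherwise it follows from $\Delta_k\le L$. Unless $\Delta_{k+1}=0$, dividing by $\Delta_k^2$ gives
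$$1+\frac1{\Delta_{k+1}}\ge\Big(1+\frac cL\Big)\Big(1+\frac1{\Delta_k}\Big).$$
The quantity $1+1/\Delta_k$ never decreases, so both bounds on $\Delta_k$ follow.

In case (b) we have $m=N-1$. Then (3) and Lemma 1(a) give $\|p^{k+1}-p^k\|\le C\sqrt{\Delta_k}$, which is summable. So $p^k$ converges, and its limit is a global minimizer. The image error bound follows from Lemma 1(c) and $f_{\min}\le\frac12\|V\|^2$. ∎

### 4.4. Proof of Theorem 2

**(a)** Let $F=\mathbf 1^T/M$, and let $G$ average disjoint pairs of adjacent pixels. Take $B=1$, $\mu=1/\sqrt M$, $\delta=\frac12$ and $\tau=a^\star:=\varrho/\sqrt M$. We use pairs of the form
$$A=\big[(\tfrac12+a)\mathbf 1,\ (\tfrac12-a)\mathbf 1\big],\qquad s_i=\tfrac12(1+u_i,\ 1-u_i)^T.$$
Let $n\le L/8$ be a positive multiple of 4. There are $n$ *pure* pixels with $u_i=\pm1$ and $L-n$ *mixed* pixels with $u_i=\pm u$. The signs are balanced within each group, and paired pixels are identical.

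The scene has $(a,u)=(a^\star,\frac12)$. It satisfies Assumptions 1 and 2 with $b=\frac12\mathbf 1$, because
$$\sigma_1(A^\star\Psi)\ge\sigma_1(FA^\star\Psi)=\sqrt2\,a^\star,\qquad\sigma_2(S^\star G)\ge\sqrt L/4.$$
With $\omega=\frac12+\frac M4$,
$$f=\omega\big[n(a^\star-a)^2+(L-n)(au-a^\star/2)^2\big],\qquad r_i=(\tfrac12+\tfrac1M)(au_i-a^\star u_i^\star)\mathbf 1.$$
Start at $(a,u)=(\frac23a^\star,\frac34)$. We claim that every update preserves this form, together with
$$0<a<a^\star,\qquad u\le1,\qquad au\ge a^\star/2. \tag{10}$$
Note that (10) implies $u>\frac12$.

*The $S$-update.* For each pure pixel, the current vertex is the unique minimizer of $\langle\nabla_i,\cdot\rangle$, because $a<a^\star$. So PG and FW leave these pixels fixed. On the mixed pixels, $J\nabla_i$ is parallel to the direction that changes $u$.

The exact update keeps the pure pixels and sets $u=a^\star/(2a)$, since this point satisfies the optimality conditions and the minimizer is unique. FW moves along the same line and reaches the same point, or stays put if it is already there. PG moves toward this point without passing it. In all cases (10) persists.

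*The $A$-update.* Sign balance makes $\nabla_Af$ a multiple of $\partial A/\partial a$. The gradient vanishes at
$$\hat a=\frac{n\,a^\star+(L-n)u^2\cdot a^\star/(2u)}{n+(L-n)u^2}.$$
The exact update sets $a=\hat a$. So does FW, whose vertex has $a=\pm\frac12$ whenever the gradient is nonzero. PG moves toward $\hat a$ without passing it.

The value $\hat a$ is a weighted average of $a^\star$ and $a^\star/(2u)\le a$, so (10) persists. The weight of $a^\star$ is at most $4n/L$. Hence the new value $a^+$ satisfies
$$a^\star-a^+\ge(1-4n/L)(a^\star-a).$$

Since $f(p^0)=\omega n(a^\star)^2/9$ comes entirely from the pure pixels, we conclude that
$$\Delta_k\ge(1-4n/L)^{2k}f(p^0)\ge e^{-16nk/L}f(p^0).$$
Choose $n$ to be the least multiple of 4 with $f(p^0)\ge2(1+\varepsilon)$. Then $f(p^0)\le3+2\varepsilon\le\nu^2L$. Also $n\le C(1+\varepsilon)$, and $n\le L/8$ once $\nu\le a^\star/9$. Reaching $\Delta_k\le\varepsilon$ therefore requires
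$$k\ge\frac{cL}{1+\varepsilon}\log\Big(2+\frac2\varepsilon\Big)\ge cL\log\Big(1+\frac1\varepsilon\Big).$$

**(b)** Shrink the true simplex by setting $A^0=A^\star(I-tJ)$. If $s_i^\star\ge t/N$, put $s_i^0=(s_i^\star-\frac tN\mathbf 1)/(1-t)$, which reproduces pixel $i$ exactly. Otherwise put $s_i^0=s_i^\star$, which gives an error of at most $t\sqrt M$. Thus $f(p^0)\le Mnt^2$, and $p^0$ is a coarse fit.

Choose a unit vector $q$ with $q^TF(a_1^\star-a_j^\star)\ge\tau$ for all $j\ge2$. Then $q^TFa_j^0\le q^TFa_1^\star-t\tau/2$ for all $j$. So as long as $\|A-A^0\|\le t\tau/4$, each of the $n_1$ pure pixels has an MS residual of at least $t\tau/4$. This gives
$$f\ge\frac{n_1t^2\tau^2}{32}\ge\frac{\tau^2n_1}{32Mn}f(p^0).$$

It remains to bound how fast $A$ can move. All iterates and half-iterates are coarse fits, so Lemma 1(a) gives
$$\kappa\sqrt L\,\|A^{j+1}-A^j\|\le\|H((A^{j+1}-A^j)S^{j+1})\|.$$
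Without overshooting, the squares of the right side sum to at most $2f(p^0)$. Hence $\|A^k-A^0\|\le Ct\sqrt{nk/L}$. If $f$ merely stays at most $f(p^0)$, each right side is at most $2\sqrt{2f(p^0)}$. Hence $\|A^k-A^0\|\le Ctk\sqrt{n/L}$. These bounds give the two ranges of $k$. ∎

### 4.5. Proof of Theorem 3

*The restart.* By Lemma 5, $\|\bar x-b\|\le2\varrho\le\delta/(8N)$. So the entries of $A^0$ lie in $[\frac38\delta,1-\frac38\delta]$. Also,
$$\|A^0s-\bar x\|=\tfrac\delta2\|s-\mathbf 1/N\|\qquad\text{whenever }\ \mathbf 1^Ts=1. \tag{11}$$
Since $\|x_i^\star-\bar x\|\le3\varrho\le\delta/(2N)$, the projection of $x_i^\star$ onto the affine hull of the new simplex lies in that simplex. This affine hull contains $As_i$. Nonexpansiveness of projections then gives $\|A^0s_i^0-x_i^\star\|\le\|As_i-x_i^\star\|$.

By Lemma 1(c), $f(p^0)\le(C\nu)^2L$. Our lemmas hold for every sufficiently small threshold, so from here on we apply them with $C\nu$ in place of $\nu$.

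*One iteration.* Suppose that $f(p^k)\le f(p^0)$ and
$$\|A^k-A^0\|\le\delta/(16N). \tag{12}$$
Let $S^\sharp$ minimize $f(A^k,\cdot)$ over $\mathcal S$. Lemma 5 and (12) give $\|A^0s_i^\sharp-\bar x\|\le5\delta/(16N)$. By (11), $S^\sharp\ge\eta:=1/(4N)$. In particular, $S^\sharp$ minimizes $f(A^k,\cdot)$ over the affine hull of $\mathcal S$.

Put $h=f(p^k)-f(A^k,S^\sharp)$ and $D=S^k-S^\sharp$. Convexity and Lemma 1(a) give
$$\langle\nabla_Sf(p^k),D\rangle\ge h\ge c\|D\|^2. \tag{13}$$
We claim that the $S$-update decreases $f$ by $D_S\ge ch$. This is immediate for the exact update. For PG, (13) gives $D_S\ge\alpha h-\alpha^2\beta_S\|D\|^2/2$ for all $\alpha\in[0,1]$, which suffices.

For (5), we have $\|e_{j_i}-s_i\|^2\le2$. Together with (6), this gives
$$D_S\ge\tfrac12\sum_i\alpha_ig_i\ge c\sum_ig_i^2.$$
If $d_i\ne0$, the point $s_i^k-\eta d_i/\|d_i\|$ is feasible, because it lies between $s_i^k$ and $s_i^\sharp-\eta d_i/\|d_i\|$. Hence $g_i\|d_i\|\ge\eta\langle\nabla_i,d_i\rangle$. Summing over $i$ and using (13) gives $\sum_ig_i^2\ge ch$, which proves the claim.

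Since $S^\sharp$ is a minimizer over the affine hull,
$$\|J\nabla_Sf(p^{k+1/2})\|^2\le2\beta_Sh\le CD_S.$$
Next, $\kappa^2L\le\beta_A\le2L$. The gradient step in $A$ therefore has length at most $\sqrt{2f/\beta_A}\le C\nu$, and by (12) the projection is inactive. Thus $D_A\ge\|\nabla_Af(p^{k+1/2})\|^2/(4L)$.

Lemma 1(b) at $p^{k+1/2}$ now yields $\Delta_{k+1}\le C(\Delta_k-\Delta_{k+1})$. That is, $\Delta_{k+1}\le(1-c)\Delta_k$.

*Induction.* By (3) and Lemma 1(a), $\|A^{j+1}-A^j\|\le C\sqrt{\Delta_j/L}$. Summing the geometric series gives
$$\|A^{k+1}-A^0\|\le C\sqrt{\Delta_0/L}\le C\nu.$$
So (12) persists for small $\nu$. Finally, $\Delta_0\le L$. ∎

## 5. CONCLUSION

On well-conditioned, low-contrast scenes, started from a coarse fit, exact BCD and the PG, FW and hybrid schemes share the worst-case iteration count $\Theta(L\log(1+1/\varepsilon))$. Exact updates therefore bring no gain in the order of this count, while one restart with pixelwise FW steps reduces it to $\mathcal O(\log(L/\varepsilon))$.

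These are worst-case statements, and one scheme may still beat another on a given image. The constants $\varrho$ and $\nu$ are small and have not been optimized. The experiments in [1] use $N>M_{\rm M}+1$, where only our conditional upper bound is available. An unconditional bound in that regime remains open.
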